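\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{satz}{Theorem}
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{kor}[satz]{Corollary}
\theoremstyle{definition}
\newtheorem{bem}[satz]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ketbra}[1]{|{#1}\rangle\langle{#1}|}
\newcommand{\ev}[2]{\langle{#1}\rangle_{#2}}
\newcommand{\fset}[1]{{\mathcal{#1}}}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\DM}{D_{\mathrm{M}}}
\newcommand{\CM}{C_{\mathrm{M}}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{A Tensor Rank Threshold\\ for Decoding Classical--Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter asked whether the capacity $C$ of a finite classical--quantum channel
can be reached with separable decoding operators. We study how much
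entanglement these operators need, measured by the tensor rank $r$ of the
vectors they are composed of. The operator for ``no decision'' is left
unrestricted. At block length $n$ and $r=o(n)$ we prove a strong converse at
the measured relative entropy radius, which is less than $C$ unless the signals
of some optimal ensemble commute with their average. If $r/n\to\infty$, every
rate below $C$ is achievable: with arbitrarily small error for pure signals,
and with success probability bounded away from zero for mixed ones. For two
distinct nonorthogonal pure signals, rank $o(n)$ gives no higher rate than
measuring letter by letter, while rank $n+1$ attains $C$. The quantum Stein
lemma has the same threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}
To reach the capacity $C$ of a classical--quantum
channel~\cite{hausladen,holevo,schumacher}, the receiver in general has to
measure a long block of signals as a whole. Winter~\cite{winter} proved that
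the largest code of length $n$ has size $\exp(nC\pm O(\sqrt n))$. In his
Remark~11 he asked whether the decoder has to be entangled, or whether
separable operators, which can be nonlocal in the sense of Bennett et
al.~\cite{bennett}, might be enough.

The closest earlier work concerns local protocols and short blocks. Measuring
the letters one after another, even adaptively, yields only the single--letter
capacity $C_1$~\cite{fujiwara,shor}. Shor~\cite{shor} showed that returning to
partly measured letters can beat $C_1$, though not for two pure signals. Chung,
Guha and Zheng~\cite{chung} studied joint measurements on sub--blocks of fixed
length. In hypothesis testing, separable measurements are known to attain
exactly the measured relative entropy~\cite[Ch.~3]{hayashi}.

We treat a quantitative form of Winter's question, in which each decoding
operator is composed of superpositions of at most $r$ product vectors.
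Separable operators are the case $r=1$. There a converse is comparatively easy,
because a single--letter inequality can be multiplied over the letters, and it
leads to the measured relative entropy radius $\CM$. Our main result is that
this converse survives for all $r=o(n)$, and no further. If $\CM<C$, any rank
proportional to $n$ breaks it, and for pure signals rank $O(n\log n)$ already
gives Winter's $nC-O(\sqrt n)$ at every error level. We know of no earlier
converse in terms of tensor rank.

The precise statement is in section~\ref{sec:codes}. In
section~\ref{sec:rank} we prove the inequality on which the converse rests: a
vector of small tensor rank dominates one product vector in all well
conditioned product norms at once. Section~\ref{sec:shadows} turns this into a
bound on Winter's shadows, and constructs a substitute of low rank for the
typical projector. The code bounds follow in section~\ref{sec:bounds}, and an
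application to hypothesis testing in section~\ref{sec:stein}.

\section{Notation and quoted results}
\label{sec:notation}
Logarithms are natural. We fix a Hilbert space $\fset{H}$ of finite dimension
$d\geq2$. For an operator $A$ and a vector $v$, not necessarily normalized, we
write $\ev{A}{v}=\langle v|A|v\rangle$. Spectral projectors are written
$\{A\geq c\}$, and $\|A\|$ is the operator norm. The entropy and the relative
entropy are $H(\rho)$ and $D(\rho\|\sigma)$. An observable is a finite family
of positive operators with sum $\1$.

The \emph{tensor rank} of $v\in\fset{H}^{\otimes n}$ is the least number of
product vectors with sum $v$. Its logarithm is the Schmidt measure of Eisert
and Briegel~\cite{eisert}, and bounds the entanglement across every cut. A
positive operator $B$ has \emph{tensor rank at most $r$} if
$B=\sum_y\ketbra{v_y}$ with all $v_y$ of tensor rank at most $r$. Thus tensor
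rank one means full separability. If $B$ is separable and $F$ is a sum of $r$
product operators, then $FBF^*$ has tensor rank at most $r$. For instance,
suppose that an $r$--level probe controls which of $r$ product unitaries is
applied to the $n$ systems, and that probe and systems are then measured by
local operations and classical communication. All operators of the resulting
observable have tensor rank at most $r$.

The \emph{measured relative entropy} $\DM(\rho\|\sigma)\leq D(\rho\|\sigma)$ is
the supremum, over observables, of the relative entropy of the two outcome
distributions. Orthonormal bases suffice in this supremum, and~\cite{berta}
\begin{equation}
  \label{eq:var}
  \DM(\rho\|\sigma)=\sup_{\omega>0}\,
     \bigl[\tr(\rho\log\omega)+1-\tr(\sigma\omega)\bigr].
\end{equation}
The gentle measurement lemma~\cite[Lemma~9]{winter} gives, for a state $\rho$
and $0\leq F\leq\1$,
\begin{equation}
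  \label{eq:gentle}
  \|\rho-F\rho F\|_1\leq\sqrt{8(1-\tr\rho F^2)}\leq4\sqrt{1-\tr\rho F}.
\end{equation}

We need two results on sums of independent random operators. Let
$v_1,\dots,v_N$ be independent random vectors, each taking finitely many
values, with $\|v_m\|\leq1$ and $\sum_m\E\ketbra{v_m}\leq\mu\1$, $\mu>0$. Then
\begin{equation}
  \label{eq:mss}
  \Pr\Bigl\{\sum_m\ketbra{v_m}\leq(1+\sqrt\mu)^2\,\1\Bigr\}>0.
\end{equation}
This is the theorem of Marcus, Spielman and Srivastava~\cite[Theorem~1.4]{mss},
applied to the vectors $v_m/\sqrt\mu$ together with short deterministic vectors
that complete the expected sum to $\1$. Secondly, let $0\leq T_m\leq\1$ be
independent random operators on $\fset{H}^{\otimes n}$ with
$\sum_m\E T_m\leq\mu\1$. The operator Chernoff bound of Ahlswede and
Winter~\cite{ahlswede}, in Tropp's form~\cite{tropp}, gives
\begin{equation}
  \label{eq:chernoff}
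  \Pr\Bigl\{\Bigl\|\sum_mT_m\Bigr\|\geq L\Bigr\}\leq d^n\,(e\mu/L)^L
  \qquad(L\geq\mu).
\end{equation}

\section{Channels, codes and their rank}
\label{sec:codes}
A channel $W$ assigns a state $W_x$ on $\fset{H}$ to each letter $x$ of a
finite alphabet $\fset{X}$. As in~\cite{winter} we write
$W_{x^n}=W_{x_1}\otimes\dots\otimes W_{x_n}$, $PW=\sum_xP(x)W_x$,
$H(W|P)=\sum_xP(x)H(W_x)$ and $I(P;W)=H(PW)-H(W|P)$. The capacity is
$C(W)=\max_PI(P;W)$, and $C_1(W)$ is the largest capacity of a classical
channel obtained from $W$ by an observable on $\fset{H}$. The \emph{measured
radius} is
$$\CM(W)=\min_\sigma\max_x\DM(W_x\|\sigma).$$
The minimum over states exists since $\DM$ is lower semicontinuous,
by~\eqref{eq:var}.

An \emph{$(n,\lambda)$--code of rank $r$} consists of words
$f(m)\in\fset{X}^n$ and positive operators $D_m$ of tensor rank at most $r$,
$m\in\fset{M}$, such that
$$\sum_mD_m\leq\1\qquad\text{and}\qquad
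  \tr(W_{f(m)}D_m)\geq1-\lambda\quad\text{for all }m.$$
No condition is put on the remaining operator $\1-\sum_mD_m$, whose outcome
counts as an error. Let $N_r(n,\lambda)$ be the largest size $|\fset{M}|$ of
such a code. For a sequence $(r_n)$ of positive integers put
$$C^*(W,(r_n))=\sup_{0<\lambda<1}\ \liminf_{n\to\infty}\
   \frac1n\log N_{r_n}(n,\lambda).$$
This is the supremum of the rates at which the success probability can be kept
away from zero.

\begin{satz}
  \label{satz:main}
  For every channel $W$:
  \begin{enumerate}
  \item[(a)] If $r_n/n\to0$, then $C^*(W,(r_n))=\CM(W)$. At any fixed higher
    rate, $1-\lambda$ decays exponentially in $n$.
  \item[(b)] If $\liminf r_n/n>0$ and $\CM(W)<C(W)$, then
    $C^*(W,(r_n))>\CM(W)$.
  \item[(c)] If $r_n/n\to\infty$, then $C^*(W,(r_n))=C(W)$. If in addition all
    $W_x$ are pure, then $\frac1n\log N_{r_n}(n,\lambda)\to C(W)$ for every
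    $\lambda\in(0,1)$.
  \end{enumerate}
\end{satz}
\begin{proof}
  The upper bound and the decay in (a) are Theorem~\ref{satz:converse}, and the
  upper bound in (c) is~\cite[Theorem~13]{winter}. The lower bounds are
  Theorems~\ref{satz:pure} and~\ref{satz:mixed}.
\end{proof}

The next lemma says when the two sides of the threshold differ.

\begin{lemma}[Measured radius]
  \label{lemma:radius}
  We have
  \begin{equation}
    \label{eq:radius}
    \CM(W)=\sup\sum_xP(x)\tr(W_x\log\omega_x),
  \end{equation}
  the supremum being over strictly positive distributions $P$ and operators
  $\omega_x>0$ with $\sum_xP(x)\omega_x=\1$. Furthermore
  $C_1(W)\leq\CM(W)\leq C(W)$. The first inequality is an equality if
  $|\fset{X}|=2$. The second is an equality if and only if, for some $P$
  maximizing $I(P;W)$, all $W_x$ with $P(x)>0$ commute with $PW$.
\end{lemma}
\begin{proof}
  By~\eqref{eq:var}, $\max_x\DM(W_x\|\sigma)$ is the supremum of
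  $$\sum_xP(x)\tr(W_x\log\omega_x)+1-\tr\Bigl(\sigma\sum_xP(x)\omega_x\Bigr)$$
  over $P>0$ and $\omega_x>0$. This expression is affine in $\sigma$ and
  jointly concave in the variables $P(x)$ and $P(x)\omega_x$. By the minimax
  theorem we may minimize over $\sigma$ first, which turns the last term into
  $z=\|\sum_xP(x)\omega_x\|$. Since $1-z\leq-\log z$, dividing all $\omega_x$
  by $z$ does not lower the value. Nor does then adding
  $\1-\sum_{x'}P(x')\omega_{x'}$ to each of them, as $\log$ is operator
  monotone. This proves~\eqref{eq:radius}.

  The capacity of a classical channel with rows $p_x$ is at most
  $\max_xD(p_x\|q)$ for every $q$, whence $C_1\leq\CM$. For two letters the
  constraint in~\eqref{eq:radius} makes the two $\omega_x$ commute. Let $Y$ be
  the outcome of measuring a common eigenbasis. Then
  $Q(x|y)=P(x)\langle y|\omega_x|y\rangle$ is a conditional distribution, and
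  the sum in~\eqref{eq:radius} equals $\E\log[Q(X|Y)/P(X)]\leq I(X;Y)\leq C_1$.

  By~\eqref{eq:var} that sum is always at most $\sum_xP(x)\DM(W_x\|PW)$. Take
  distributions $P_k\to P$ along which the supremum is approached. If $P(x)=0$,
  then $P_k(x)\DM(W_x\|P_kW)\leq-P_k(x)\log P_k(x)\to0$. For the other letters
  use $P_kW\geq(1-o(1))PW$. We obtain
  $$\CM(W)\leq\sum_{x:P(x)>0}P(x)\DM(W_x\|PW)\leq I(P;W)\leq C(W).$$
  If $\CM=C$, then $P$ is optimal and $\DM(W_x\|PW)=D(W_x\|PW)$ whenever
  $P(x)>0$. As $W_x\leq PW/P(x)$, the measured divergence is continuous in the
  basis, so some basis attains this value. By Petz's theorem on equality in
  data processing~\cite{petz,hmpb}, one operation recovers both states from the
  outcome. Applying it to two copies of the outcome broadcasts the two states,
  so they commute~\cite{barnum}.

  Conversely, let $P$ be optimal with this commutation property. Insert
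  $\omega=W_x(PW)^{-1}+\eta\1$, with the inverse taken on the support,
  into~\eqref{eq:var} and average over $P$. This gives
  $\max_x\DM(W_x\|\sigma)\geq I(P;W)-\eta$ for all $\sigma$ and $\eta>0$.
\end{proof}

\section{Vectors of small tensor rank}
\label{sec:rank}
The terms of a short decomposition of a vector may cancel to any degree, so
the size of the terms says nothing about the size of the sum. We first show how
to pass to an orthogonal decomposition.

\begin{lemma}[Orthogonal expansion]
  \label{lemma:expansion}
  Let $1\leq r\leq n$, and let $u_j=u_{j1}\otimes\dots\otimes u_{jn}$,
  $j=1,\dots,r$, be products of unit vectors. Then all $u_j$ lie in the span of
  an orthonormal family $\fset{B}$ of at most $(edn/r)^r$ product vectors such
  that each $b=b_1\otimes\dots\otimes b_n\in\fset{B}$ has unit factors, with
  $b_i\in\{u_{1i},\dots,u_{ri}\}$ for all but at most $r-1$ positions $i$.
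\end{lemma}
\begin{proof}
  Complete $e^0_{ji}=u_{ji}$ to an orthonormal basis
  $e^0_{ji},\dots,e^{d-1}_{ji}$ of $\fset{H}$. For $j>r$ choose arbitrary
  orthonormal bases. For a word $y\in\{0,\dots,d-1\}^n$ put
  $$b_y=\bigotimes_{i=1}^ne^{y_i}_{j(i),i}\,,\qquad
    j(i)=1+|\{i'<i:y_{i'}\neq0\}|.$$
  Two words that first differ at position $i$ have the same $j(i)$, so the
  $b_y$ form an orthonormal basis of $\fset{H}^{\otimes n}$. Suppose that $y$
  has at least $r$ nonzero letters, and let $j\leq r$. At the position $i$ of
  the $j$th nonzero letter we have $j(i)=j$, so the $i$th factor of $b_y$ is
  orthogonal to $u_{ji}$. Thus $b_y$ is orthogonal to all of $u_1,\dots,u_r$.
  Let $\fset{B}$ consist of the other $b_y$. Their number is
  $\sum_{k<r}\binom nk(d-1)^k\leq(edn/r)^r$.
\end{proof}

The following inequality is our main tool. It resembles the Tur\'an--Nazarov
inequality for exponential sums~\cite{nazarov}, whose constant also depends on
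the number of terms but not on their coefficients. The first step of the proof
is a quantitative use of the substitution method of algebraic complexity
theory~\cite{bcs}.

\begin{lemma}[Product minorant]
  \label{lemma:minorant}
  Let $1\leq r\leq n$ and $\kappa\geq1$, and let $v\in\fset{H}^{\otimes n}$ be
  a unit vector of tensor rank at most $r$. There is a unit product vector $u$
  such that
  $$\|Au\|^2\leq\Bigl(64e\,d\,\kappa^6\,\frac{n^3}{r^3}\Bigr)^{r}\,\|Av\|^2$$
  for all invertible $A=A_1\otimes\dots\otimes A_n$ with
  $\|A_i\|\,\|A_i^{-1}\|\leq\kappa$ for every $i$.
\end{lemma}
\begin{proof}
  Put $\delta=r/(4\kappa n)$. Write $v$ as a linear combination of at most $r$
  products $u_j=\bigotimes_iu_{ji}$ of unit vectors, and let $Q_{ji}$ be the
  projector $\1-\ketbra{u_{ji}}$ acting at position $i$. If
  $\|Q_{ji}v\|\geq\delta\|v\|$ for some $j$ and $i$, replace $v$ by $Q_{ji}v$.
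  This maps each term to a product vector and annihilates the $j$th. Drop the
  zero terms, normalize the factors of the others, and repeat with the new
  decomposition. The vector never becomes zero, so we stop after fewer than $r$
  steps, at a vector $w$. Since $AQ_{ji}=(A_iQ_{ji}A_i^{-1})A$, each step
  increases the norm of the image under $A$ by a factor of at most $\kappa$.
  Hence
  \begin{equation}
    \label{eq:pruned}
    \|w\|\geq\delta^r,\qquad\|Aw\|\leq\kappa^r\|Av\|.
  \end{equation}

  From now on $u_j$ and $Q_{ji}$ refer to the final decomposition, that of $w$.
  We take $u=u_1$, which does not depend on $A$. As the procedure has stopped,
  $$\ev{Q_{1i}+Q_{ji}}{w}<2\delta^2\|w\|^2\qquad\text{for all }j,i.$$
  The least eigenvalue of $Q_{1i}+Q_{ji}$ is $1-|\langle u_{1i}|u_{ji}\rangle|$.
  After adjusting phases we therefore have $\|u_{ji}-u_{1i}\|\leq2\delta$.

  The claim is unchanged by rescaling the $A_i$, so assume
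  $\|A_iu_{1i}\|=1$. Then $\|Au\|=1$. Both $\|A_i\|$ and $\|A_i^{-1}\|$ are at
  least $1$, hence at most $\kappa$, and
  $$\|A_iu_{ji}\|\geq1-2\kappa\delta=1-\frac r{2n}.$$
  Apply Lemma~\ref{lemma:expansion} to the product vectors with factors
  $A_iu_{ji}/\|A_iu_{ji}\|$, repeating some if there are fewer than $r$. The
  span of the resulting family $\fset{B}$ contains $Aw$. Every $b\in\fset{B}$
  satisfies
  $$\|A^{-1}b\|\leq\kappa^r\Bigl(1-\frac r{2n}\Bigr)^{-n}\leq(2\kappa)^r,$$
  because $1-x\geq4^{-x}$ on $[0,\frac12]$. Expanding $Aw$ in $\fset{B}$ and
  using the Cauchy--Schwarz inequality,
  $$\|w\|^2=\Bigl\|\sum_{b\in\fset{B}}\langle b|Aw\rangle\,A^{-1}b\Bigr\|^2
     \leq\Bigl(\frac{edn}r\Bigr)^r(2\kappa)^{2r}\,\|Aw\|^2.$$
  With~\eqref{eq:pruned} this gives
  $1\leq(4\kappa^4\delta^{-2}edn/r)^r\|Av\|^2$, which is the assertion.
\end{proof}

\section{Shadows and filters}
\label{sec:shadows}
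Following~\cite{winter}, an operator $0\leq B\leq\1$ is an
\emph{$\eta$--shadow} of $\rho$ if $\tr(\rho B)\geq\eta$. We shall see that a
shadow of small tensor rank has to be large. We start with the dual form of the
measured R\'enyi divergence of one letter. For $\Gamma\geq1$ let
$K_\Gamma=\frac\Gamma2\max_{0<z\leq\Gamma}z\log^2z$.

\begin{lemma}[Single letter]
  \label{lemma:letter}
  Let $\rho,\sigma$ be states with $\rho\leq\Gamma\sigma$ and
  $\DM(\rho\|\sigma)\leq R$. Let $0<t\leq1$ and $s=t/(1+t)$. There is a state
  $\tau$ such that for all $\phi\in\fset{H}$
  $$\ev{\rho}{\phi}\leq e^{s(R+K_\Gamma t)}\,
     \ev{\tau}{\phi}^{1-s}\,\ev{\sigma}{\phi}^{s}.$$
\end{lemma}
\begin{proof}
  Put $h(\phi)=\ev{\rho}{\phi}^{1+t}\ev{\sigma}{\phi}^{-t}$, with $h(\phi)=0$
  if $\ev{\sigma}{\phi}=0$. For $A\geq0$ define
  $$G(A)=\sup\Bigl\{\sum_yh(\phi_y):\ \sum_y\ketbra{\phi_y}=A\Bigr\},$$
  the supremum being over finite decompositions. We have
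  $0\leq G(A)\leq\Gamma\tr(\rho A)$. The function $G$ is positively homogeneous
  and superadditive, hence concave. It thus has a supergradient $\Lambda$ at
  the interior point $\1$, and homogeneity gives $G(\1)=\tr\Lambda$ and
  $G(A)\leq\tr(\Lambda A)$. In particular
  $0\leq h(\phi)\leq\ev{\Lambda}{\phi}$.

  To bound $G(\1)$, consider a decomposition of $\1$ and put
  $p_y=\ev{\rho}{\phi_y}$, $q_y=\ev{\sigma}{\phi_y}$ and
  $z_y=p_y/q_y\leq\Gamma$, omitting the $y$ with $p_y=0$. Taylor's formula
  gives $z^t\leq1+t\log z+\frac\Gamma2t^2\log^2z$ for $0<z\leq\Gamma$. Hence
  $$\sum_yh(\phi_y)=\sum_yp_yz_y^t
    \leq1+tD(p\|q)+\frac\Gamma2t^2\sum_yq_yz_y\log^2z_y
    \leq e^{tR+K_\Gamma t^2}.$$
  So $\Lambda\leq e^{tR+K_\Gamma t^2}\tau$ for a state $\tau$, and
  $\ev{\rho}{\phi}^{1+t}\leq e^{tR+K_\Gamma t^2}\ev{\tau}{\phi}\ev{\sigma}{\phi}^t$.
  Now take the $(1+t)$th root.
\end{proof}

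\begin{lemma}[Shadow bound]
  \label{lemma:shadow}
  Let $\sigma,\rho_1,\dots,\rho_n$ be states with $\rho_i\leq\Gamma\sigma$ and
  $\DM(\rho_i\|\sigma)\leq R$. Let $1\leq r\leq n$, and define the state
  $\hat\sigma=(n\sigma+r\1/d)/(n+r)$. If $\eta>0$ and $B$ is an $\eta$--shadow
  of $\rho_1\otimes\dots\otimes\rho_n$ of tensor rank at most $r$, then for
  $0<t\leq1$
  $$-\log\tr(\hat\sigma^{\otimes n}B)\leq nR+K_\Gamma nt
     +\frac2t\Bigl(9r\log\frac{3dn}r+\log\frac1\eta\Bigr).$$
\end{lemma}
\begin{proof}
  Take $s$ and states $\tau_i$ from Lemma~\ref{lemma:letter}, and put
  $c=e^{s(R+K_\Gamma t)}\geq1$ and $\epsilon=r/(dn)$. By H\"older's inequality
  for sums of two terms,
  $$\ev{\rho_i+\epsilon\1}{\phi}\leq
     c\,\ev{\tau_i+\epsilon\1}{\phi}^{1-s}\,\ev{\sigma+\epsilon\1}{\phi}^{s}.$$
  Let $\bar\rho=\bigotimes_i(\rho_i+\epsilon\1)$,
  $\bar\tau=\bigotimes_i(\tau_i+\epsilon\1)$ and
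  $\bar\sigma=(\sigma+\epsilon\1)^{\otimes n}$. Multiplying over $i$, we have
  for every product vector $u$
  \begin{equation}
    \label{eq:product}
    \ev{\bar\rho}{u}\leq c^n\,\ev{\bar\tau}{u}^{1-s}\,\ev{\bar\sigma}{u}^{s}.
  \end{equation}

  Now let $v$ have tensor rank at most $r$, normalized to
  $\ev{\bar\rho}{v}=1$. Apply Lemma~\ref{lemma:minorant} to the unit vector
  $\bar\rho^{1/2}v$ with $\kappa=2dn/r$, and write the product vector it
  provides as $\bar\rho^{1/2}u$. All factors of $\bar\rho$, $\bar\tau$ and
  $\bar\sigma$ have spectrum in $[\epsilon,1+\epsilon]$, and
  $(1+\epsilon)/\epsilon\leq\kappa$. So both
  $A=\bar\tau^{1/2}\bar\rho^{-1/2}$ and $A=\bar\sigma^{1/2}\bar\rho^{-1/2}$ are
  admissible. With $L=(2^{12}e\,d^7n^9/r^9)^r$ we obtain
  $$\ev{\bar\rho}{u}=1,\qquad\ev{\bar\tau}{u}\leq L\ev{\bar\tau}{v},\qquad
    \ev{\bar\sigma}{u}\leq L\ev{\bar\sigma}{v}.$$
  Inserting this in~\eqref{eq:product} yields
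  \begin{equation}
    \label{eq:lowrank}
    \ev{\bar\rho}{v}\leq L\,c^n\,\ev{\bar\tau}{v}^{1-s}\,\ev{\bar\sigma}{v}^{s},
  \end{equation}
  which by homogeneity holds for all $v$ of tensor rank at most $r$.

  Sum~\eqref{eq:lowrank} over a decomposition $B=\sum_y\ketbra{v_y}$ and apply
  H\"older's inequality. Since $\tr(\bar\tau B)\leq(1+r/n)^n\leq e^r$ and
  $\bar\sigma=(1+r/n)^n\hat\sigma^{\otimes n}$,
  $$\eta\leq\tr(\bar\rho B)
     \leq L\,c^n\,(\tr\bar\tau B)^{1-s}(\tr\bar\sigma B)^s
     \leq Le^r\,c^n\,(\tr\hat\sigma^{\otimes n}B)^s.$$
  Finally $Le^r\leq(3dn/r)^{9r}$, because $2^{12}e^2\leq3^9d^2$. Take
  logarithms and use $1/s\leq2/t$.
\end{proof}

For the constructions we need an operator that acts like the typical projector
of $\sigma^{\otimes n}$ but is a short sum of product operators. Interpolation
is a familiar source of such sums; it accounts, for example, for the small
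tensor rank of Dicke states~\cite{chen}. The kernel below is a periodic version
of the classical products with fast decay and bounded spectrum~\cite{ingham}.

\begin{lemma}[Typical filter]
  \label{lemma:filter}
  Let $\rho,\sigma$ be states, with the support of $\rho$ inside that of
  $\sigma$, and let $0<\epsilon<1$. There is a constant $K$ such that for all
  $n,r\geq1$ some operator $0\leq F\leq\1$, diagonal in a product eigenbasis of
  $\sigma^{\otimes n}$, is a sum of at most $r$ product operators and satisfies
  $$\tr(\rho^{\otimes n}F)\geq1-\epsilon,\qquad
    F\sigma^{\otimes n}F\leq\exp\bigl(n\tr(\rho\log\sigma)+\Delta\bigr)\1,\qquad
    \Delta=K\sqrt n+Kn\,e^{-r/(Kn)}.$$
  If $\sigma$ has at most two distinct nonzero eigenvalues and $r>n$, one may
  take $\Delta=K\sqrt n$.
\end{lemma}
\begin{proof}
  We work on the support of $\sigma$ and extend all local operators by zero.
  Put $h=\log\sigma-\tr(\rho\log\sigma)\1$ and $\ell=\max\{1,\|h\|\}$. Let
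  $\Theta=\frac1{n\ell}\sum_ih_i$, where $h_i$ is $h$ acting at position $i$.
  The spectrum of $\Theta$ lies in $[-1,1]$, each $e^{\mathrm{i}k\Theta}$ is a
  product operator, and
  $$\sigma^{\otimes n}=e^{n\tr(\rho\log\sigma)}\,e^{n\ell\Theta}.$$
  In the state $\rho^{\otimes n}$, $\Theta$ has mean $0$ and variance at most
  $1/n$. With $a=\sqrt{2/(\epsilon n)}$, Chebyshev's inequality shows that
  $|\Theta|\leq a$ with probability at least $1-\epsilon/2$.

  In the case of two eigenvalues, $\Theta$ is a function of the number
  $\nu\in\{0,\dots,n\}$ of positions in the first eigenspace. Every function of
  $\nu$ is a linear combination of the $n+1$ product operators
  $e^{2\pi\mathrm{i}k\nu/(n+1)}$. So $F=\{\Theta\leq a\}$ will do, with
  $\Delta=n\ell a$.

  We turn to the general case. If $r<13\ell n$, then $F=\1$ satisfies the claim
  for any $K\geq13\ell$. Otherwise let $J\geq0$ be the largest integer with
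  $13\ell n(J+1)\leq r$ and $2^J\leq n$, and put
  $$\varphi(\theta)=\prod_{j=0}^J\Bigl(\frac{1+\cos2^j\theta}2\Bigr)^{m_j},
    \qquad m_j=\lceil5\ell n2^{-j}\rceil.$$
  This is a trigonometric polynomial of degree $q\leq6\ell n(J+1)$, so
  $2q+1\leq13\ell n(J+1)\leq r$. If $\pi2^{-j-1}\leq|\theta|\leq\pi2^{-j}$, the
  $j$th factor is at most $2^{-m_j}\leq e^{-n\ell|\theta|}$, as $5\log2>\pi$.
  Therefore
  $$\varphi(\theta)\leq e^{-n\ell|\theta|}\qquad
    \text{for }\pi2^{-J-1}\leq|\theta|\leq\pi.$$
  Since $\varphi\geq0$, no Fourier coefficient exceeds the mean of $\varphi$ in
  modulus. As $\varphi(0)=1$, this mean is at least $1/(2q+1)$. Let $Z$ be a
  random angle in $[-\pi,\pi]$ with density proportional to $\varphi$, and put
  $$b=\pi2^{-J-1}+\frac1{n\ell}\log\frac{2(2q+1)}\epsilon.$$
  Then
  \begin{equation}
    \label{eq:tail}
    \Pr\{|Z|\geq y\}\leq(2q+1)e^{-n\ell y}\leq\frac\epsilon2\,e^{-n\ell(y-b)}
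    \qquad(y\geq b).
  \end{equation}

  Let $g(\theta)$ be the probability that $Z$ is within distance $a+b$ of
  $\theta$ on the circle. Being the convolution of the density of $Z$ with the
  indicator function of an arc, $g$ is a trigonometric polynomial of degree at
  most $q$ with $0\leq g\leq1$. Thus $F=g(\Theta)$ is a sum of at most $r$
  product operators. By~\eqref{eq:tail},
  $$g(\theta)\geq1-\frac\epsilon2\quad(|\theta|\leq a),\qquad
    g(\theta)\leq e^{-n\ell(\theta-a-2b)}\quad(a+2b\leq\theta\leq1).$$
  The first bound gives $\tr(\rho^{\otimes n}F)\geq1-\epsilon$. The second
  gives $g(\theta)^2e^{n\ell\theta}\leq e^{n\ell(a+2b)}$ on all of $[-1,1]$,
  and
  $$n\ell(a+2b)=\ell\sqrt{2n/\epsilon}+\pi\ell n2^{-J}
     +2\log\frac{2(2q+1)}\epsilon.$$
  The last term is $O(\sqrt n)$ since $2^J\leq n$. By maximality of $J$, either
  $n2^{-J}<2$ or $2^{-J}<4\cdot2^{-r/(13\ell n)}$. This proves the claim for a
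  suitable $K$.
\end{proof}

\section{Code bounds}
\label{sec:bounds}
The square root measurement of~\cite{hausladen} and the greedy decoder
of~\cite{winter} correct each operator by means of the other codewords, which
leaves no control over the tensor rank. We choose the codewords so that
multiplying all operators by one scalar is enough.

\begin{satz}[Code construction, pure signals]
  \label{satz:pure}
  Let all $W_x$ be pure and $\lambda\in(0,1)$. There is a constant
  $K=K(W,\lambda)$ such that for all $n,r\geq1$
  $$\log N_r(n,\lambda)\geq nC(W)-K\sqrt n-Kn\,e^{-r/(Kn)}.$$
  In particular, rank $O(n\log n)$ suffices for $nC(W)-O(\sqrt n)$. If the
  signals span a space of dimension two, rank $n+1$ suffices.
\end{satz}
\begin{proof}
  Write $W_{x^n}=\ketbra{\psi_{x^n}}$. Let $P$ be optimal and $\sigma=PW$, so
  that $H(\sigma)=C(W)$. Take $F$ and $\Delta$ from Lemma~\ref{lemma:filter}
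  with $\rho=\sigma$ and $\epsilon=\lambda/6$. The mean of $\ev{F}{\psi_{x^n}}$
  under $P^{\otimes n}$ is at least $1-\epsilon$. By Markov's inequality the
  set
  $$\fset{A}=\{x^n:\ \ev{F}{\psi_{x^n}}\geq1-2\epsilon\}$$
  has probability at least $1/2$. Draw
  $N=\lfloor\frac12\epsilon^2e^{nC(W)-\Delta}\rfloor$ words $f(m)$
  independently from $P^{\otimes n}$ conditioned on $\fset{A}$, and put
  $v_m=F\psi_{f(m)}$. These vectors have tensor rank at most $r$ and norm at
  most $1$, and
  $$\sum_m\E\ketbra{v_m}\leq2N\,F\sigma^{\otimes n}F\leq\epsilon^2\1.$$
  By~\eqref{eq:mss} there is a choice of words for which the operators
  $D_m=(1+\epsilon)^{-2}\ketbra{v_m}$ have sum at most $\1$. For every message
  $$\tr(W_{f(m)}D_m)\geq\Bigl(\frac{1-2\epsilon}{1+\epsilon}\Bigr)^2
     \geq1-6\epsilon=1-\lambda.$$
  A code with one message always exists, so
  $N_r(n,\lambda)\geq\max\{1,N\}\geq\frac14\epsilon^2e^{nC(W)-\Delta}$. It
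  remains to enlarge $K$. The last assertion follows from the last sentence of
  Lemma~\ref{lemma:filter}.
\end{proof}

\begin{satz}[Code construction, arbitrary signals]
  \label{satz:mixed}
  For every channel $W$ there is a constant $K$ with the following property.
  Let $\delta>0$, $L=6+(\log d)/\delta$ and $\lambda=1-1/(2L)$. Then for all
  large $n$ and all $r\geq1$
  \begin{equation}
    \label{eq:mixed}
    \frac1n\log N_r(n,\lambda)\geq
      \max\bigl\{\CM(W),\ C(W)-Ke^{-r/(Kn)}\bigr\}-3\delta.
  \end{equation}
  Moreover $C^*(W,(r_n))>\CM(W)$ whenever $\CM(W)<C(W)$ and $\liminf r_n/n>0$.
\end{satz}
\begin{proof}
  Let $X^n$ have distribution $P^{\otimes n}$. Suppose we have operators
  $0\leq T(x^n)\leq\1$ of tensor rank at most $r$ with
  \begin{equation}
    \label{eq:tests}
    \E\tr\bigl(W_{X^n}T(X^n)\bigr)\geq\frac34,\qquad\E\,T(X^n)\leq e^{-nR}\1.
  \end{equation}
  The set of words with $\tr(W_{x^n}T(x^n))\geq1/2$ has probability at least
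  $1/2$. Draw $\lfloor e^{n(R-\delta)}\rfloor$ words $f(m)$ independently from
  $P^{\otimes n}$ conditioned on this set. By~\eqref{eq:chernoff} with
  $\mu=2e^{-n\delta}$, the probability that $\|\sum_mT(f(m))\|\geq L$ is at
  most $d^n(2e/L)^Le^{-n\delta L}<1$. For some choice of words, therefore,
  $D_m=T(f(m))/L$ defines an $(n,\lambda)$--code of rank $r$. We give two
  families satisfying~\eqref{eq:tests} for large $n$.

  For the first, choose $P$ and $\omega_x$ in~\eqref{eq:radius} with value
  greater than $R=\CM(W)-\delta$, and put $T(x^n)=\{\omega_{x^n}\geq e^{nR}\}$,
  where $\omega_{x^n}=\bigotimes_i\omega_{x_i}$. This projector is separable.
  When $W_{X^n}$ is measured in a product eigenbasis of $\omega_{X^n}$, the
  logarithm of the observed eigenvalue is a sum of $n$ independent, identically
  distributed terms with mean greater than $R$. So the first condition
  in~\eqref{eq:tests} holds by the law of large numbers. The second follows
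  from $T(x^n)\leq e^{-nR}\omega_{x^n}$ and $\E\,\omega_{X^n}=\1$.

  For the second family let $P$ maximize $I(P;W)$. Take $F$, $K$ and $\Delta$
  from Lemma~\ref{lemma:filter} with $\rho=\sigma=PW$ and $\epsilon=2^{-10}$,
  and put
  $$T(x^n)=F\,\Pi(x^n)F,\qquad\Pi(x^n)=\{W_{x^n}\geq e^{-n(H(W|P)+\delta)}\}.$$
  The projector $\Pi(x^n)$ is separable, so $T(x^n)$ has tensor rank at most
  $r$. The law of large numbers gives $\E\tr(W_{X^n}\Pi(X^n))\to1$.
  By~\eqref{eq:gentle} and concavity,
  $\E\|W_{X^n}-FW_{X^n}F\|_1\leq4\sqrt\epsilon=1/8$. So the first condition
  holds for large $n$, uniformly in $r$. Furthermore
  $$\E\,T(X^n)\leq e^{n(H(W|P)+\delta)}\,F\sigma^{\otimes n}F
     \leq e^{-n(C(W)-\delta)+\Delta}\,\1.$$
  This proves~\eqref{eq:mixed}.

  Finally, suppose $\CM<C$ and $r_n\geq\gamma n$ for large $n$, with
  $\gamma>0$. Choose $\theta\in(0,1)$ so small that
  $C'=C-Ke^{-\gamma/(K\theta)}>\CM$. Use a code of rank $r_n$ on the first
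  $\lfloor\theta n\rfloor$ letters and a code of rank one on the rest, both
  from~\eqref{eq:mixed}. Their product has rank $r_n$, success probability at
  least $(2L)^{-2}$, and asymptotic rate at least
  $\theta C'+(1-\theta)\CM-3\delta$. This exceeds $\CM$ for small $\delta$.
\end{proof}

\begin{satz}[Strong converse]
  \label{satz:converse}
  For every channel $W$ there is a constant $K_0$ such that for
  $1\leq r\leq n$, $\lambda\in(0,1)$ and $0<t\leq1$
  \begin{equation}
    \label{eq:converse}
    \log N_r(n,\lambda)\leq n\CM(W)+K_0nt
      +\frac2t\Bigl(9r\log\frac{3dn}r+\log\frac1{1-\lambda}\Bigr).
  \end{equation}
  Consequently, with a constant $K=K(W,\lambda)$,
  $$\log N_r(n,\lambda)\leq n\CM(W)+K\sqrt{nr\log(en/r)}\,.$$
  For codes of rank $o(n)$ and a fixed rate above $\CM(W)$, $1-\lambda$ decays
  exponentially in $n$.
\end{satz}
\begin{proof}
  Let $\sigma$ attain the minimum defining $\CM(W)$. All $\DM(W_x\|\sigma)$ are
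  finite, so the support of $\sigma$ contains that of each $W_x$. Hence
  $W_x\leq\Gamma\sigma$ for some $\Gamma$ and all $x$. Put $K_0=K_\Gamma$. Each
  $D_m$ is a $(1-\lambda)$--shadow of $W_{f(m)}$, so Lemma~\ref{lemma:shadow}
  bounds $-\log\tr(\hat\sigma^{\otimes n}D_m)$ by the right hand side
  of~\eqref{eq:converse}. As $\sum_m\tr(\hat\sigma^{\otimes n}D_m)\leq1$,
  inequality~\eqref{eq:converse} follows.

  The number $y=r\log(en/r)$ lies in $[1,n]$, and
  $r\log(3dn/r)\leq y\log(3d)$. Taking $t=\sqrt{y/n}$ gives the second bound,
  with $K=K_0+18\log(3d)-2\log(1-\lambda)$. For a rate $R>\CM(W)$, fix $t$ with
  $K_0t<R-\CM(W)$. If $r=o(n)$, then~\eqref{eq:converse} gives
  $-\log(1-\lambda)\geq\frac t2\,n\,(R-\CM(W)-K_0t)-o(n)$.
\end{proof}

\begin{bem}
  The converse holds all the more if $\1-\sum_mD_m$ is restricted too. It
  extends to limits of vectors of tensor rank $r$, that is, to border rank,
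  since~\eqref{eq:lowrank} passes to limits. The exponential decay also holds
  for the average success probability $\eta$, because at least a fraction
  $\eta/2$ of the messages is decoded with probability at least $\eta/2$.
\end{bem}

For the simplest noncommutative channel, both sides of the threshold are
determined at every error level.

\begin{kor}[Two pure signals]
  \label{kor:binary}
  Let $W$ consist of two distinct, nonorthogonal pure states. Then
  $C_1(W)<C(W)$, and for every $\lambda\in(0,1)$ there is a constant $K$ such
  that for $1\leq r\leq n$
  $$r\bigl(C(W)-C_1(W)\bigr)-K\sqrt n\ \leq\ \log N_r(n,\lambda)-nC_1(W)\
     \leq\ K\sqrt{nr\log(en/r)}\,,$$
  while $|\log N_r(n,\lambda)-nC(W)|\leq K\sqrt n$ for $r>n$.
\end{kor}
\begin{proof}
  An optimal $P$ uses both letters, and the two states do not commute. Hence
  $C_1=\CM<C$ by Lemma~\ref{lemma:radius}. The upper bounds are
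  Theorem~\ref{satz:converse} and~\cite[Theorem~13]{winter}, and the lower
  bound for $r>n$ is Theorem~\ref{satz:pure}. For $r\leq n$, use that theorem
  with error $\lambda/2$ on the first $r-1$ letters. Measure each of the other
  letters with an observable attaining $C_1$, and apply~\cite[Theorem~1]{winter}
  with error $\lambda/2$ to the resulting classical channel. The decoding
  operators of the second code are separable, so the product code has rank $r$.
\end{proof}

\section{Stein's lemma}
\label{sec:stein}
In hypothesis testing our lemmas locate the threshold for mixed states at every
error level, and with all outcomes of the measurement restricted. For states
$\rho$ and $\sigma$, let $\beta_r(n,\lambda)$ be the infimum of
$\tr(\sigma^{\otimes n}T)$ over all $(1-\lambda)$--shadows $T$ of
$\rho^{\otimes n}$ of tensor rank at most $r$.

\begin{satz}
  \label{satz:stein}
  Let $\sigma$ be invertible and $\lambda\in(0,1)$. Then
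  $$\lim_{n\to\infty}-\frac1n\log\beta_{r_n}(n,\lambda)=
    \begin{cases}
      \DM(\rho\|\sigma)&\text{if }r_n/n\to0,\\
      D(\rho\|\sigma)&\text{if }r_n/n\to\infty.
    \end{cases}$$
  The same holds if $\1-T$ is also required to have tensor rank at most $r_n$.
\end{satz}
\begin{proof}
  Let $r_n/n\to0$. Measuring each copy in the best basis and applying the
  classical Stein lemma attains $\DM$, with $T$ and $\1-T$ separable. For the
  converse apply Lemma~\ref{lemma:shadow} with $\Gamma=\|\sigma^{-1}\|$. Since
  $\hat\sigma\leq(1+\Gamma r_n/n)\sigma$, replacing $\hat\sigma^{\otimes n}$ by
  $\sigma^{\otimes n}$ costs a factor $e^{o(n)}$. Let $n\to\infty$ and then
  $t\to0$.

  Let $r_n/n\to\infty$. No test at all has an exponent above
  $D(\rho\|\sigma)$~\cite{hiai,ogawa}. Take $F$ from Lemma~\ref{lemma:filter}
  with $4\sqrt\epsilon<\lambda$, and for $\delta>0$ put
  $$T=F\Pi F,\qquad\Pi=\{\rho^{\otimes n}\geq e^{-n(H(\rho)+\delta)}\}.$$
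  By~\eqref{eq:gentle} and the law of large numbers,
  $\tr(\rho^{\otimes n}T)\geq1-\lambda$ for large $n$. Since
  $\tr\Pi\leq e^{n(H(\rho)+\delta)}$,
  $$\tr(\sigma^{\otimes n}T)\leq\exp\bigl(-nD(\rho\|\sigma)+n\delta+\Delta\bigr),
    \qquad\Delta=o(n).$$
  The operators $\Pi$, $\1-\Pi$ and $\1-F^2$ are positive and diagonal in
  product bases. So $T$ and $\1-T=(\1-F^2)+F(\1-\Pi)F$ both have tensor rank at
  most $r_n$.
\end{proof}

\section{Conclusion}
\label{sec:final}
Whenever $\CM<C$, the operators in Winter's coding theorem cannot be made
separable, nor even of tensor rank $o(n)$. For such channels with pure signals
this is essentially the only obstruction: a Schmidt measure of
$\log n-\omega(1)$ in the decoding operators confines the rate to $\CM$, and
$\log n+\omega(1)$ gives the full capacity.

We have left three questions open. For mixed signals our codes succeed with a
constant probability that depends on the gap to capacity, and we do not know
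whether nearly linear rank allows vanishing error there. Our code constructions
put no bound on the tensor rank of $\1-\sum_mD_m$, and the threshold may be
higher if one is imposed. Finally, for $r$ proportional to $n$ we have only
bounds on the best rate, and its exact dependence on $r/n$ is not determined
even for two pure signals.

\end{document}
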